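\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}

\title{A Critical Observation Gain for Non-Linear Filter Stability on Heisenberg-Type Nilmanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonlinear filtering; Filter stability; Deterministic dynamics; Phase transition; Nilmanifold automorphism}

\begin{document}

\begin{abstract}
We construct deterministic chaotic signals for which better observations make the non-linear filter unstable, and we find the growth rate of the observation gain at which this happens. For each $q\ge1$, the signal is an explicit exponentially mixing Bernoulli automorphism of a nilmanifold with $q$ neutral directions. It is observed in discrete time and Gaussian noise, with gain $\rho_n$ bounded away from zero, through an immersion that identifies points only in pairs related by a central involution. Let $L_q(n)$ be $\log n$ for $q=1$, $\log\log n$ for $q=2$, and $1$ for $q\ge3$. There is a constant $0<\beta_c<\infty$ such that the filter forgets absolutely continuous priors if $\limsup\rho_n/L_q(n)<\beta_c$, and fails to forget some smooth positive priors if $\liminf\rho_n/L_q(n)>\beta_c$. On the quotient by the involution, the observation function is an embedding and the filter is stable. There, if $\liminf\rho_n/L_q(n)$ is large enough and $\rho_n$ grows at most polynomially, the worst mean error over $C^1$-bounded priors and test functions is at least $c/(\rho_1+\dots+\rho_n)$.
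\end{abstract}

\maketitle

\section{Introduction}

A filter has to be started from a guess for the law of the initial state, and in data assimilation that guess is seldom correct. The filter is called stable if the effect of the guess on the conditional law of the current state disappears with time. Two mechanisms are known to cause stability. The signal may mix, so that the initial law becomes irrelevant. Alternatively, the observations may be rich enough to override it.

One might expect a strongly mixing signal with increasingly accurate observations to be the most favourable case. This paper shows that, for smooth deterministic signals, the two mechanisms can work against each other, and it measures how accurate the observations must be for this to occur.

\subsection{A summary of previous results}
Reddy and Apte \cite{RA}, building on C\'erou \cite{Ce}, prove filter stability for deterministic dynamics. They assume a two-sided observability inequality with a time-dependent gain $\rho_n$, together with a condition on the separation of orbits. The gain grows polynomially in their examples. They note that their conditions on the gain may not be optimal, and they ask for rates of convergence.

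For an invertible observation function and constant gain, van Handel \cite{vH08} proves weak stability with no assumption on the signal. He also shows that the error can be of order $1/n$ when the signal does not move \cite[Remark 2.8]{vH08}. In the other direction, Br\"ocker and Del Magno \cite{BD} and Olja\v{c}a, Kuna and Br\"ocker \cite{OKB} need no observability. They prove exponential stability for regular priors and stationary observation models, for expanding and uniformly hyperbolic maps respectively. For Markov signals that are ergodic in total variation, nondegenerate observation noise suffices \cite{vH09}.

The counterexamples closest to ours are infinite-dimensional. Like ours, they adapt Blackwell's noiseless example \cite{Bl}, in which the observations carry along a label that they cannot reveal. Van Handel \cite{vH12} uses a random walk in random scenery to obtain a purely nondeterministic signal whose filter is not uniquely ergodic at small noise. Rebeschini and van Handel \cite{RvH} find a transition from stability to instability in a lattice model with infinitely many observations at each time. Earlier, it was remarked in \cite{vH09b} that no example was known to the author in which stability is lost at a positive signal-to-noise threshold.

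\subsection{Main contributions}
We give two limits on how far the stability theorem of \cite{RA} can be extended. Both are proved in discrete time, for an explicit family of nilmanifold automorphisms indexed by the number $q$ of neutral directions. These maps are real analytic, volume preserving, Bernoulli and exponentially mixing.

Theorem~\ref{main} concerns observability. We keep the observability inequality for nearby points, but let the observation function be two-to-one. The filter then loses stability when the gain crosses a critical multiple of
\[
\log n\quad(q=1),\qquad \log\log n\quad(q=2),\qquad 1\quad(q\ge3).
\]
Thus global observability cannot be replaced by local observability together with exponential mixing. For $q\geq3$ we obtain a single critical signal-to-noise ratio in a time-homogeneous model on a compact manifold. In particular, hyperbolicity in \cite{OKB} cannot be replaced by partial hyperbolicity with exponential mixing. We know of no earlier transition of this kind for a smooth mixing diffeomorphism.

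Theorem~\ref{rate} concerns rates. We restore global observability by passing to a quotient. For sufficiently large gains of at most polynomial growth, the mean error over $C^1$ data cannot decay faster than $1/\sum_{k\le n}\rho_k$. So the slow rate of a motionless signal also occurs for an exponentially mixing one.

\subsection{Organization of the paper}
Section~\ref{S2} contains the model and the assumptions. The main theorems are stated and proved in Section~\ref{S3}. Section~\ref{S4} discusses particular cases, and Section~\ref{S5} lists what remains open.

\section{Discrete time nonlinear smoother and filter}\label{S2}

\subsection{Setup}
We use the groups of Heisenberg type introduced by Kaplan \cite{Ka}. Fix $q\ge1$ and put $r=2^{q-1}$. Let $S_1,\dots,S_q$ be symmetric integer $r\times r$ matrices with $S_iS_j+S_jS_i=2\delta_{ij}I$. For $q=1$ take $S_1=1$. To pass from $q$ to $q+1$, take the matrices $\operatorname{diag}(S_i,-S_i)$ and $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$.

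On $V=\R^2\otimes\R^r=\R^{2r}$ define a skew bilinear map $\omega$ with values in $\R^q$, and a linear map $A$, by
\[
\omega(e\otimes a,e'\otimes a')=\det(e,e')\,\big(\langle S_ia,a'\rangle\big)_{i\le q},
\qquad A=A_0\otimes I,\qquad A_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
The map $\omega$ is $A$-invariant and is integer valued on $\Z^{2r}\times\Z^{2r}$.

Let $\lambda=(3+\sqrt5)/2$. Let $e_\pm$ be unit eigenvectors of $A_0$ with eigenvalues $\lambda^{\pm1}$ and $\det(e_-,e_+)=1$. Put $V^\pm=e_\pm\otimes\R^r$, and write $w=w^++w^-$ for the resulting orthogonal decomposition. Then $\omega$ vanishes on $V^+\times V^+$ and on $V^-\times V^-$. For $w=e_-\otimes a\ne0$ and $\zeta\in\R^q$, set $t_w(\zeta)=e_+\otimes\sum_i\zeta_iS_ia/|a|^2$. Since $\langle S_ia,S_ja\rangle=\delta_{ij}|a|^2$, we have
\begin{equation}\label{onto}
\omega(w,t_w(\zeta))=\zeta,\qquad |t_w(\zeta)|=|\zeta|/|w|.
\end{equation}

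Let $\T=\R/\Z$, and let $G=V\times\T^q$ carry the product
\[
(u,z)(u',z')=(u+u',\,z+z'+\omega(u,u')).
\]
The state space is the compact nilmanifold $X=(\Z^{2r}\times\{0\})\backslash G$, of dimension $p=2r+q$, with a metric induced by a left-invariant metric on $G$. The dynamics is the automorphism
\[
T(u,z)=(Au,z).
\]
The group $G$ acts on $X$ from the right, and $T(x\gamma)=T(x)T(\gamma)$. Both this action and $T$ preserve the Haar probability measure $\sigma$. With $D=[-\frac12,\frac12)^{2r}$, the map $(w,\theta)\mapsto x(w,\theta)$ is a measure preserving bijection from $D\times\T^q$ onto $X$, for each $x$. If $x$ is represented by $(u,z)$ and $m\in\Z^{2r}$, left multiplication by $(-m,0)$ gives
\begin{equation}\label{carry}
x(w+m,\theta)=x\big(w,\ \theta+\omega(2u+w,m)\big).
\end{equation}

Let $v=(\frac12,0,\dots,0)\in\T^q$ and $\iota(x)=x(0,v)$. This involution has no fixed points and commutes with $T$. The quotient $\bar X=X/\iota$ is again a nilmanifold. We call a function \emph{even} if $f\circ\iota=f$, and \emph{odd} if $f\circ\iota=-f$.

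A nilmanifold automorphism is ergodic if the induced map on its maximal torus is ergodic \cite{Pa}. It is then Bernoulli and exponentially mixing for H\"older functions \cite[Theorem 1.1 and Section 8]{GS}. Here the induced map is the hyperbolic matrix $A$, so $T$ has these properties on both $X$ and $\bar X$.

The signal is $x_k=T^kx_0$, and the observations are
\[
Y_k=\sqrt{\rho_k}\,h(x_k)+\xi_k,\qquad k\ge1.
\]
Here $h:X\to\R^N$, and the $\xi_k$ are independent standard Gaussian vectors, independent of $x_0$. Put $\F_n=\sigma(Y_1,\dots,Y_n)$. We write $\PP^\mu$ and $\E^\mu$ when $x_0$ has law $\mu$, and omit the superscript when $\mu=\sigma$. The filter $\pi_n^\mu$ is the conditional law of $x_n$ given $\F_n$ under $\PP^\mu$. The smoother is the conditional law of $x_0$.

For fixed $n$, let $H(x)=(\sqrt{\rho_k}\,h(T^kx))_{k\le n}$ and $\xi=(\xi_k)_{k\le n}$. For bounded measurable $F$, duality gives
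\begin{equation}\label{dual}
\E\big|\E[F(x_0)\mid\F_n]\big|=\sup_{|\psi|\le1}\Big|\int F(x)\Psi(H(x))\,\sigma(dx)\Big|,
\qquad \Psi(y):=\E\psi(y+\xi).
\end{equation}
By Pinsker's inequality, each such $\Psi$ is $1$-Lipschitz.

\subsection{Stability of the filter}
\begin{defn}
The filter is \emph{stable} if $\E^\mu|\pi^\mu_n(g)-\pi_n^\nu(g)|\to0$ for every continuous $g$ and all equivalent probability measures $\mu,\nu\ll\sigma$.
\end{defn}

Define
\[
\CC_n(f,g)=\E\big|\operatorname{Cov}(f(x_0),g(x_n)\mid\F_n)\big|.
\]
If $\mu=f\sigma$ is a probability measure, Bayes' rule gives
\begin{equation}\label{cov}
\E^\mu|\pi_n^\mu(g)-\pi_n^\sigma(g)|=\CC_n(f,g).
\end{equation}
It follows that \emph{the filter is stable if and only if $\CC_n(f,g)\to0$ for all smooth $f$ and $g$.}

Indeed, for necessity we may add a constant to $f$ and rescale it to get a positive density. For sufficiency, the bound $\CC_n(f,g)\le2\|f\|_1\|g\|_\infty$ extends the convergence to integrable $f$ and continuous $g$. Then $\pi_n^\mu(g)-\pi_n^\sigma(g)$ and $\pi_n^\nu(g)-\pi_n^\sigma(g)$ both tend to zero in $\PP^\mu$-probability, because $\PP^\mu\ll\PP^\nu$. The same criterion holds on $\bar X$, whose functions are the even functions on $X$.

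\subsection{Main assumptions}
The following two assumptions are in force throughout.

\begin{asu}\label{Ah}
The function $h$ is smooth and even, and it induces an embedding of $\bar X$ in $\R^N$.
\end{asu}

\begin{asu}\label{Ar}
The gain satisfies $\inf_k\rho_k>0$.
\end{asu}

Such functions $h$ exist by Whitney's embedding theorem. For $\theta\in\T^q$, let $|\theta|$ be its distance to $0$ and $\|\theta\|$ its distance to $\{0,v\}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

Moving along one-parameter subgroups shows that, for every $C^1$ function $f$,
\begin{equation}\label{lip}
|f(x(w,\theta))-f(x)|\le C\|f\|_{C^1}(|w|+|\theta|),\qquad (w,\theta)\in G.
\end{equation}
For even $f$ we may replace $|\theta|$ by $\|\theta\|$. There is also $\kappa>0$ such that
\begin{equation}\label{obs}
|h(x(w,\theta))-h(x)|^2\ge8\kappa\,(|w|^2+\|\theta\|^2),\qquad (w,\theta)\in \overline D\times\T^q.
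\end{equation}
Near $(0,0)$ and $(0,v)$ this holds because $h$ is an immersion. Elsewhere the left side does not vanish, and compactness applies.

\subsection{Discussion about the assumptions}\label{disc}
\begin{enumerate}
\item \textbf{Observability.} Take $\rho_k=(k+1)^a$ with $a\ge0$. Up to a constant factor in the gain, the discrete time observability inequality of \cite[Section 4]{RA} holds for all pairs of points of $\bar X$. On $X$ it holds for all pairs within a fixed distance of each other.

\item \textbf{Mixing.} With no observations at all, the filter on $X$ is stable, since $T$ is mixing. The ambiguity between $x$ and $\iota x$ therefore does not by itself cause instability.

\item \textbf{Separation of orbits.} Reddy and Apte also require the gain-weighted time averages of $d(T^kx,T^ky)^2$ to be uniformly bounded below, for almost all pairs with $d(x,y)\ge b>0$. Our maps do not satisfy this, and neither does any Anosov diffeomorphism. The averages tend to zero for two points of one stable manifold, and each finite average is continuous in $(x,y)$. Lemma~\ref{even} shows that stability on $\bar X$ does not need this condition.
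\end{enumerate}

\section{Main results}\label{S3}

Put
\[
L_1(k)=\log(k+2),\qquad L_2(k)=\log\log(k+2),\qquad L_q(k)=1\quad(q\ge3).
\]

\begin{thm}\label{main}
Under Assumptions~\ref{Ah} and~\ref{Ar}, there are constants $0<\beta_c\le\beta^*<\infty$, depending only on $q$ and $h$, for which the filter on $X$ behaves as follows.
\begin{enumerate}
\item If $\limsup_k\rho_k/L_q(k)<\beta_c$, the filter is stable.
\item If $\liminf_k\rho_k/L_q(k)>\beta_c$, the filter is not stable. Stability fails for $\nu=\sigma$, some $\mu$ with a smooth positive density, and some smooth $g$.
\item If $\liminf_k\rho_k/L_q(k)>\beta^*$, there are smooth $f,g$ with $\sigma(f)=0$ and $|f|\le1$ such that, for every $0<\epsilon<1$ and $\mu=(1+\epsilon f)\sigma$,
\[
\liminf_{n\to\infty}\E^\mu|\pi_n^\mu(g)-\pi_n^\sigma(g)|>0.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{rate}
Under Assumptions~\ref{Ah} and~\ref{Ar}, the filter on $\bar X$ is stable. Moreover, there is $\beta^{**}=\beta^{**}(q,h)<\infty$ with the following property. Suppose that $\liminf_k\rho_k/L_q(k)>\beta^{**}$ and that $R_n:=\sum_{k\le n}\rho_k=o(\lambda^{2n})$. Then there is $c>0$ such that, for all large $n$,
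\[
\sup_{f,g}\ \E^\mu|\pi_n^\mu(g)-\pi_n^\sigma(g)|\ge\frac{c}{R_n},\qquad \mu=(1+f/2)\sigma.
\]
The supremum is over real $f,g$ in the unit ball of $C^1(\bar X)$ with $\sigma(f)=0$. For every sequence $a_n\to\infty$, there is one such pair $(f,g)$ with
\[
\limsup_{n\to\infty}\ a_nR_n\,\E^\mu|\pi_n^\mu(g)-\pi_n^\sigma(g)|=\infty.
\]
\end{thm}

We first study the smoother at high gain. We then prove forgetting at low gain, and finally deduce the two theorems.

\subsection{Concentration of the smoother along the orbit}

For $x,x'\in X$, define $(w_k,\theta_k)\in D\times\T^q$ by
\[
T^kx'=(T^kx)(w_k,\theta_k).
\]
Since $w_{k+1}\equiv Aw_k$ modulo $\Z^{2r}$, the whole sequence $(w_k)$ is a function of $w_1$. Under $\sigma\otimes\sigma$, the triple $(x,w_1,\theta_1)$ is uniform on $X\times D\times\T^q$.

Fix $0<\eta\le1/20$. Call a time $k$ \emph{near} if $\max(|w_k^+|,|w_k^-|)\le\eta$, and \emph{far} otherwise. If $k$ is near, then $A^{\pm1}w_k\in D$, so
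\begin{equation}\label{near}
w_{k\pm1}=A^{\pm1}w_k,\qquad \theta_{k\pm1}=\theta_k.
\end{equation}
We say that $(x,x')$ is \emph{$\eta$-close on an interval} if every $k$ in that interval is near and satisfies $\|\theta_k\|\le\eta$. In that case $\theta_k$ is constant on the interval.

Let $x_0'$ be a sample from the smoother at time $n$ under $\PP$, drawn conditionally independently of $x_0$ given $\F_n$.

\begin{prop}\label{track}
For every $0<\eta\le1/20$ there is $\beta(\eta)<\infty$ with the following property. If $\liminf_k\rho_k/L_q(k)>\beta(\eta)$, there is $k_0$ such that, for all $n\ge k_0$,
\[
\PP\big((x_0,x_0')\text{ is $\eta$-close on }[k_0,n]\big)\ge1-\eta.
\]
\end{prop}

We prove this through two lemmas, in which constants depend only on $q$, $h$ and $\eta$. Write
\[
\Gamma(n)=\sum_{\ell=1}^n\ell^{-q/2}.
\]

\begin{lem}\label{peel}
Fix $w_1$. Let $I_1<\dots<I_s$ be the maximal intervals of near times in $[1,n]$, with $a_i=\min I_i$ and $\ell_i=|I_i|$. Then, under $\sigma\otimes\sigma$,
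\[
\E\Big[\prod_{i=1}^s\exp\big(-\sqrt{\ell_i}\,\|\theta_{a_i}\|\big)\ \Big|\ w_1\Big]\le C^s\prod_{i=1}^s\ell_i^{-q/2}.
\]
\end{lem}

\begin{proof}
All expectations in this proof are conditional on $w_1$. Let $\Phi_i$ be the product of the first $i$ factors. We will use
\begin{equation}\label{ball}
\int_{\T^q}e^{-\sqrt\ell\,\|\zeta\|}\,d\zeta\le C\ell^{-q/2}.
\end{equation}
Replacing $x'$ by $x'(0,\zeta)$ preserves the conditional law and adds $\zeta$ to every $\theta_k$. Thus $\theta_{a_1}$ is uniform, and $\E\Phi_1\le C\ell_1^{-q/2}$.

For $t\in V^+$, let $\tau_t(x,x')=(x(t,0),x'(t,0))$. The identity
\[
(w,\theta)(t,0)=(t,0)\big(w,\theta+2\omega(w,t)\big)
\]
shows that $\tau_t$ fixes every $w_k$ and adds $2\lambda^k\omega(w_k^-,t)$ to $\theta_k$. In particular, it preserves the conditional law.

Let $i\ge2$. The time $a_i-1$ is far, while $w_{a_i-1}=A^{-1}w_{a_i}$ by \eqref{near}. Hence $|w_{a_i}^-|>\eta/\lambda$. By \eqref{onto}, for $\zeta\in[0,1]^q$ there is $t(\zeta)\in V^+$, linear in $\zeta$, such that
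\[
2\lambda^{a_i}\omega(w^-_{a_i},t(\zeta))=\zeta,\qquad |t(\zeta)|\le C\lambda^{-a_i}.
\]
The map $\tau_{t(\zeta)}$ adds $\zeta$ to $\theta_{a_i}$. It changes $\log\Phi_{i-1}$ by at most
\[
C\lambda^{-a_i}\sum_{j<i}\sqrt{\ell_j}\,\lambda^{a_j}\le C\lambda^{-a_i}\sum_{k<a_i}\lambda^k\le C.
\]
Averaging over $\zeta$ and using \eqref{ball}, we get
\[
\E\Phi_i=\int_{[0,1]^q}\E[\Phi_i\circ\tau_{t(\zeta)}]\,d\zeta\le C\ell_i^{-q/2}\,\E\Phi_{i-1}.
\]
Induction completes the proof.
\end{proof}

The next proof samples from a tempered posterior, a device taken from Bayesian consistency theory \cite{WH}. The sum over far times that appears in it is of the type familiar from pinning models \cite{Gi}.

\begin{lem}\label{block}
Suppose that $\rho_k=\rho$ for $k\le n$. There is a randomized estimator $\hat x$, based on $Y_1,\dots,Y_n$, such that
\[
\PP\big((x_0,\hat x)\text{ is not $\eta$-close on }[1,n]\big)\le C\,\Gamma(n)\,e^{-c\rho}.
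\]
\end{lem}

\begin{proof}
By enlarging $C$ we may assume $\rho\ge\max(1,1/\kappa)$. Let $\mathcal B$ be the set of pairs that are not $\eta$-close on $[1,n]$, and put $c_1=\kappa\eta^2$.

\emph{Step 1: an integral over $\mathcal B$.} For $\Sigma\subset[1,n]$ with $|\Sigma|=b$, we claim that
\begin{equation}\label{vol}
\operatorname{Leb}\{w_1:\text{the set of far times in $[1,n]$ is }\Sigma\}\le C^{b+1}\lambda^{-rn}.
\end{equation}
The integer vectors $Aw_k-w_{k+1}$, $1\le k<n$, are bounded, and they vanish at near times. There are thus at most $C^b$ possible sequences of them. If $w_1$ and $\tilde w_1$ give the same sequence, then $A^{n-1}(w_1-\tilde w_1)=w_n-\tilde w_n$ is bounded. So $|w_1^+-\tilde w_1^+|\le C\lambda^{-n}$, which proves \eqref{vol}.

By \eqref{obs}, \eqref{near} and the inequality $y^2\ge y-1$, a pair whose set of far times is $\Sigma$ satisfies
\[
\tfrac18|H(x)-H(x')|^2\ge c_1\rho b+\sum_{i=1}^s\big(\sqrt{\ell_i}\,\|\theta_{a_i}\|-1\big),\qquad s\le b+1.
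\]
Suppose $b\ge1$. Let $n_0,\dots,n_b$ be the successive differences of the ordered set $\{0\}\cup\Sigma\cup\{n+1\}$. They lie in $[1,n]$ and sum to $n+1$, and the lengths $\ell_i$ are the nonzero numbers among the $n_j-1$. By \eqref{vol} and Lemma~\ref{peel}, the integral of $e^{-|H(x)-H(x')|^2/8}$ over these pairs is at most
\[
\lambda^{-rn}(Ce^{-c_1\rho})^b\prod_{j=0}^bn_j^{-q/2}.
\]
Some $n_j$ is at least $n/(b+1)$, and it is determined by the others. Therefore
\[
\sum_{|\Sigma|=b}\ \prod_{j=0}^bn_j^{-q/2}\le(b+1)^{1+q/2}\,n^{-q/2}\,\Gamma(n)^b.
\]
So all pairs with $b\ge1$ contribute at most $\lambda^{-rn}n^{-q/2}\sum_{b\ge1}(C_1\Gamma(n)e^{-c_1\rho})^b$, for some constant $C_1$. We may assume $C_1\Gamma(n)e^{-c_1\rho}\le1/2$, since otherwise the lemma is trivial.

A pair in $\mathcal B$ with $b=0$ has $\|\theta_k\|>\eta$ for every $k\le n$. By \eqref{obs} and \eqref{vol}, these pairs contribute at most $C\lambda^{-rn}e^{-c_1\rho n}\le C\lambda^{-rn}n^{-q/2}e^{-c_1\rho}$. Altogether,
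\begin{equation}\label{num}
\iint_{\mathcal B}e^{-|H(x)-H(x')|^2/8}\,\sigma(dx)\sigma(dx')\le C\lambda^{-rn}n^{-q/2}\,\Gamma(n)\,e^{-c_1\rho}.
\end{equation}

\emph{Step 2: the estimator.} Draw $\hat x$ with density proportional to $\exp(-|Y-H(x')|^2/4)$ with respect to $\sigma(dx')$, where $Y=(Y_k)_{k\le n}$. With $\Delta=H(x')-H(x_0)$, this density is proportional to
\[
\mathcal L(x')=\exp\big(\tfrac12\langle\Delta,\xi\rangle-\tfrac14|\Delta|^2\big).
\]
Given $x_0$, the means of $\mathcal L(x')$ and $1/\mathcal L(x')$ are $e^{-|\Delta|^2/8}$ and $e^{3|\Delta|^2/8}$.

Let $\mathcal D=\int\mathcal L\,d\sigma$, and let $\mathcal N$ be the same integral restricted to $\{x':(x_0,x')\in\mathcal B\}$. Then $\E\mathcal N$ is the left side of \eqref{num}. To bound $\mathcal D$ from below, put $\varepsilon=\eta\rho^{-1/2}$ and
\[
U=\{(w,\theta):|w^+|\le\varepsilon\lambda^{-n},\ |w^-|\le\varepsilon,\ |\theta|\le\varepsilon n^{-1/2}\}.
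\]
We have $\sigma(x_0U)=c\rho^{-p/2}\lambda^{-rn}n^{-q/2}$, and $|\Delta|\le C$ on $x_0U$ by \eqref{lip}. Restricting $\mathcal D$ to $x_0U$ and using the convexity of $y\mapsto1/y$ gives
\[
\E\mathcal D^{-1}\le C\rho^{p/2}\lambda^{rn}n^{q/2}.
\]
Since $\mathcal N\le\mathcal D$, the probability of failure is
\[
\E[\mathcal N/\mathcal D]\le\E[(\mathcal N/\mathcal D)^{1/2}]\le(\E\mathcal N\cdot\E\mathcal D^{-1})^{1/2}\le\big(C\rho^{p/2}\Gamma(n)e^{-c_1\rho}\big)^{1/2}.
\]
As $\Gamma(n)\ge1$, this is at most $C\Gamma(n)e^{-c_1\rho/4}$.
\end{proof}

We will use that the gain can always be lowered. If $\rho'\le\rho_k$ and $\xi'$ is a new independent standard Gaussian vector, then
\begin{equation}\label{degrade}
\sqrt{\rho'/\rho_k}\;Y_k+\sqrt{1-\rho'/\rho_k}\;\xi'
\end{equation}
is an observation of $x_k$ with gain $\rho'$.

\begin{proof}[Proof of Proposition~\ref{track}]
By \eqref{lip} and \eqref{obs}, we can choose $\eta'\le\eta$ so that two points that are both $\eta'$-close to a third at time $k$ are $\eta$-close to each other at that time.

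Consider an interval $I\subset[1,n]$ on which $\rho_k\ge\rho$. By \eqref{degrade} and the invariance of $\sigma$, Lemma~\ref{block} applies to $I$ with parameter $\eta'$. The pairs $(x_0,\hat x)$ and $(x_0',\hat x)$ have the same law. So $(x_0,x_0')$ fails to be $\eta$-close on $I$ with probability at most $2C\Gamma(|I|)e^{-c\rho}$.

Suppose that $\rho_k\ge\beta L_q(k)$ for all large $k$. If $q\ge3$, then $\Gamma$ is bounded. We take $I=[k_0,n]$ and choose $\beta$ large.

If $q\le2$, take $k_0=2^{i_0}$ and use the intervals $[2^i,2^{i+1})\cap[1,n]$ for $i\ge i_0$. The total probability of failure is at most
\[
C\sum_{i\ge i_0}2^{i/2}\,2^{-c\beta i}\quad(q=1),\qquad
C\sum_{i\ge i_0}i\,(i\log2)^{-c\beta}\quad(q=2).
\]
Both series converge when $c\beta>2$. We then choose $i_0$ large.
\end{proof}

For a complex function $F$ with $|F|\le1$, conditional independence of $x_0$ and $x_0'$ gives
\begin{equation}\label{replica}
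\E\big|\E[F(x_0)\mid\F_n]\big|\ge\E\big[F(x_0)\overline{F(x_0')}\big]\ge\sigma(|F|^2)-\E|F(x_0)-F(x_0')|.
\end{equation}
This is how Proposition~\ref{track} will be used.

\subsection{Forgetting at low gain}

The first lemma is a short form of the argument of \cite{vH08}, which goes back to Blackwell and Dubins \cite{BlD}. We include it because our gain varies with time.

\begin{lem}\label{even}
If $f$ is bounded and $g$ is continuous and even, then $\CC_n(f,g)\to0$.
\end{lem}

\begin{proof}
The function $g\circ T^{-1}$ is a continuous function of $h$. By the Stone--Weierstrass theorem, it suffices to treat $g=e^{i\langle\zeta,h\circ T\rangle}$ with $\zeta\in\R^N$. The $\F_{n+1}$-measurable variables
\[
U_{n+1}=\exp\Big(\frac{|\zeta|^2}{2\rho_{n+1}}+\frac{i\langle\zeta,Y_{n+1}\rangle}{\sqrt{\rho_{n+1}}}\Big)
\]
are uniformly bounded, and $\E[U_{n+1}\mid x_0,\F_n]=g(x_n)$. With $f_n=\E[f(x_0)\mid\F_n]$, we obtain
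\[
\E[(f(x_0)-f_n)g(x_n)\mid\F_n]=\E[(f_{n+1}-f_n)U_{n+1}\mid\F_n].
\]
The right side tends to zero in $L^1$ by martingale convergence.
\end{proof}

Under $\PP$, the pairs $(x_0,Y)$ and $(\iota x_0,Y)$ have the same law. Every odd function of $x_0$ therefore has conditional mean zero. If $g$ is odd, it follows that
\begin{equation}\label{odd}
\CC_n(f,g)=\E\big|\E[f(x_0)g(x_n)\mid\F_n]\big|,
\end{equation}
and that the even part of $f$ makes no contribution. By Lemma~\ref{even}, \emph{the filter on $X$ is stable if and only if $\CC_n(f,g)\to0$ for all smooth odd $f$ and $g$.}

\begin{lem}\label{mono}
For odd $g$, the quantity $\CC_n(f,g)$ is nondecreasing in each $\rho_k$. If $\rho_k\le\rho_k'$ for all large $k$ and the filter on $X$ is stable for $\rho'$, then it is stable for $\rho$.
\end{lem}

\begin{proof}
The first assertion follows from \eqref{degrade}, \eqref{odd} and Jensen's inequality. It remains valid if some gains are zero.

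Suppose $\rho_k\le\rho_k'$ for $k>k_1$. Let $\CC_n^0$ refer to the gain $\rho$ with the first $k_1$ observations discarded. By the first assertion, $\CC_n^0(f,g)\to0$ for all smooth odd $f,g$. Let $\varphi_y(x)$ be the density of $(Y_1,\dots,Y_{k_1})$ at $y$, given $x_0=x$. It is smooth and even in $x$, and for $n>k_1$,
\[
\CC_n(f,g)=\int\CC^0_n(f\varphi_y,g)\,dy.
\]
The integrand tends to zero and is bounded by $\|f\|_\infty\|g\|_\infty\,\sigma(\varphi_y)$, which is integrable in $y$. Dominated convergence finishes the proof.
\end{proof}

To prove forgetting, we modify an orbit so that its early part is moved by $\iota$ and its late part is almost unchanged. A single modification is visible in the observations, but a random choice among many is not. The use of asymptotic pairs of orbits to obstruct estimation comes from Lalley and Nobel \cite{LN}. The second moment bound for a Gaussian mixture is Ingster's method \cite{IS}.

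\begin{prop}\label{low}
There is $\beta_*=\beta_*(q,h)>0$ such that the filter on $X$ is stable for $\rho_k=\beta_*L_q(k)$.
\end{prop}

\begin{proof}
Let $\rho_k=\beta L_q(k)$ with $0<\beta\le1$. Fix smooth odd $f,g$ bounded by $1$, and fix $0<\epsilon<1$. By Lemma~\ref{mono}, in bounding $\CC_n(f,g)$ we may raise the first $n$ gains to the constant $\rho=\beta L_q(n)$. Put $F(x)=f(x)g(T^nx)$. By \eqref{dual} and \eqref{odd}, it suffices to bound
\[
I=\int F(x)\Psi(H(x))\,\sigma(dx)
\]
uniformly over $|\psi|\le1$. Constants below depend only on $q$ and $h$. The terms $o(1)$ may depend on $f,g,\beta,\epsilon$, but not on $\psi$.

\emph{Step 1: modifications of an orbit.} Put $M=1$ if $q\le2$, and $M=n^q$ if $q\ge3$. Let $\alpha=(j,l)$ range over the integer pairs with $\sqrt n\le j\le n/2$ and $1\le l\le M$. With $e_1$ the first basis vector of $\R^r$, set
\[
m_l=(1,l+1)\otimes e_1\in\Z^{2r},\qquad \gamma_\alpha=(\lambda^jm_l^-,0)\in G.
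\]
Define
\[
w_{\alpha,k}=\begin{cases}\lambda^{j-k}m_l^-,&k\ge j,\\-\lambda^{k-j}m_l^+,&k<j,\end{cases}
\qquad \Theta_\alpha(x)=\omega(2A^ju-m_l^+,\,m_l)\in\T^q,
\]
where $(u,z)$ represents $x$. For $k<j$ we have $\lambda^{j-k}m_l^-=w_{\alpha,k}+A^{k-j}m_l$. So \eqref{carry} and the invariance of $\omega$ give
\begin{equation}\label{surg}
T^k(x\gamma_\alpha)=\begin{cases}(T^kx)(w_{\alpha,k},0),&k\ge j,\\ (T^kx)(w_{\alpha,k},\Theta_\alpha(x)),&k<j.\end{cases}
\end{equation}

\emph{Step 2: pairwise independence.} We have $\Theta_\alpha(x)=2\omega(u,P_\alpha\otimes e_1)+\text{const}$, where $P_\alpha=A_0^{-j}(1,l+1)\in\Z^2$. The vectors $(1,l+1)$ have distinct slopes, all at least $2$. Their images under positive powers of $A_0$ have slopes in $[\frac12,1]$. Hence $P_\alpha$ and $P_{\alpha'}$ are linearly independent when $\alpha\ne\alpha'$.

The map $a\mapsto(\langle S_ia,e_1\rangle)_{i\le q}$ is onto $\R^q$. Writing $u=P_\alpha\otimes a+P_{\alpha'}\otimes a'$, we see that the linear part of $u\mapsto(\Theta_\alpha,\Theta_{\alpha'})$ is onto $\R^{2q}$. It has integer coefficients, so it induces a surjective homomorphism of tori. Thus, under $\sigma$, the $\Theta_\alpha$ are uniform and pairwise independent.

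Set
\[
\delta_j=\epsilon\big((1+\rho)j\big)^{-1/2},\qquad
\mathcal E_\alpha=\big\{\Theta_\alpha\in v+[-\delta_j/2,\delta_j/2]^q\big\},\qquad
Z=\sum_\alpha\sigma(\mathcal E_\alpha)=M\sum_j\delta_j^q.
\]
The sets $\mathcal E_\alpha$ are pairwise independent. So are their translates $\mathcal E_\alpha\gamma_\alpha$, because a right translation changes $\Theta_\alpha$ by a constant. It follows that
\begin{equation}\label{flat}
\Big\|Z^{-1}\sum_\alpha\mathbf 1_{\mathcal E_\alpha\gamma_\alpha}-1\Big\|_{L^2(\sigma)}\le Z^{-1/2}.
\end{equation}

\emph{Step 3: change of sign.} Define $\Delta_\alpha(x)=(\Delta_{\alpha,k}(x))_{k\le n}$ by
\[
\Delta_{\alpha,k}(x)=\sqrt\rho\,\big[h\big((T^kx)(w_{\alpha,k},0)\big)-h(T^kx)\big].
\]
Recall that $h$ is even and $f$ is odd. For $x\in\mathcal E_\alpha$, \eqref{lip} and \eqref{surg} give
\begin{align*}
|H(x\gamma_\alpha)-H(x)-\Delta_\alpha(x)|&\le C\sqrt{\rho j}\,\delta_j\le C\epsilon,\\
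|F(x\gamma_\alpha)+F(x)|&\le C(\|f\|_{C^1}+\|g\|_{C^1})(\delta_j+M\lambda^{-j}+M\lambda^{j-n})=o(1),
\end{align*}
uniformly in $\alpha$. We use \eqref{flat}, the invariance of $\sigma$, and the Lipschitz bound on $\Psi$ to obtain
\begin{align}
I&=Z^{-1}\sum_\alpha\int_{\mathcal E_\alpha}F(x\gamma_\alpha)\Psi(H(x\gamma_\alpha))\,d\sigma+O(Z^{-1/2})\notag\\
&=-Z^{-1}\sum_\alpha\int_{\mathcal E_\alpha}F(x)\Psi(H(x)+\Delta_\alpha(x))\,d\sigma+O(Z^{-1/2}+\epsilon)+o(1).\label{flip}
\end{align}
By the Gaussian change of measure, the first term in \eqref{flip} is $-\E[F(x_0)\psi(H(x_0)+\xi)W]$, where
\[
W=Z^{-1}\sum_\alpha\mathbf 1_{\mathcal E_\alpha}(x_0)\exp\big(\langle\Delta_\alpha(x_0),\xi\rangle-\tfrac12|\Delta_\alpha(x_0)|^2\big),\qquad \E W=1.
\]
With $W$ replaced by $1$, that term would be $-I$. Consequently,
\begin{equation}\label{twoI}
2|I|\le(\E W^2-1)^{1/2}+Z^{-1/2}+C\epsilon+o(1).
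\end{equation}

\emph{Step 4: the second moment.} Integrating out $\xi$ gives
\[
\E W^2=Z^{-2}\sum_{\alpha,\alpha'}\int_{\mathcal E_\alpha\cap\mathcal E_{\alpha'}}e^{\langle\Delta_\alpha,\Delta_{\alpha'}\rangle}\,d\sigma.
\]
Since $|\Delta_{\alpha,k}|\le C\sqrt\rho\min(1,M\lambda^{-|k-j|})$ and $\lambda>2$, there is a constant $C_2$ with
\[
|\langle\Delta_\alpha,\Delta_{\alpha'}\rangle|\le C_2\,\rho\,\min\big(1+\log M,\ M^22^{-|j-j'|}\big).
\]
Put $Q=\exp(C_2\rho(1+\log M))$. The terms with $\alpha=\alpha'$ contribute at most $Q/Z$. By pairwise independence, the other terms with $|j-j'|\le\log^2n$ contribute at most
\[
Q\,(2\log^2n+1)\,\frac{\max_j\delta_j^q}{\sum_j\delta_j^q}\le\frac{CQ\log^2n}{\sqrt n}.
\]
Here we used that the $\delta_j$ with $\sqrt n\le j\le2\sqrt n$ are comparable. The remaining terms contribute at most $\exp(C_2\rho M^22^{-\log^2n})=1+o(1)$.

For large $n$, the three cases are as follows:
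\[
\begin{array}{lll}
q=1:& Q=(n+2)^{C_2\beta},& Z\ge c\,\epsilon\sqrt{n/\log n};\\[2pt]
q=2:& Q=(\log(n+2))^{C_2\beta},& Z\ge c\,\epsilon^2\log n/\log\log n;\\[2pt]
q\ge3:& Q\le e^{C_2}n^{qC_2\beta},& Z\ge c\,\epsilon^qn.
\end{array}
\]
Take $\beta=\beta_*:=\min(1,1/(4qC_2))$. In each case $Z\to\infty$ and $\E W^2\to1$. By \eqref{twoI}, $\limsup_n\CC_n(f,g)\le C\epsilon$. Since $\epsilon$ is arbitrary and $\beta_*$ does not depend on it, the filter is stable.
\end{proof}

\subsection{Stability and instability of the filter}

Fix a smooth function $\chi:V\to[0,1]$, not identically zero, supported in $\{|u|<1/4\}$. Functions of $(u,z)\in D\times\T^q$ that contain the factor $\chi(u)$ are regarded as functions on $X$.

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with (3). The function $g(u,z)=\chi(u)\cos(2\pi z_1)$ is smooth and odd on $X$. Let $\eta$ be small, assume $\liminf_k\rho_k/L_q(k)>\beta(\eta)$, and take $k_0$ from Proposition~\ref{track}. Put $f=g\circ T^{k_0}$ and $F(x)=f(x)g(T^nx)$.

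If $(x_0,x_0')$ is $\eta$-close on $[k_0,n]$, then $\theta_{k_0}=\theta_n$, and this common value is within $\eta$ of $0$ or of $v$. In the first case, the two factors of $F$ at $x_0'$ agree with those at $x_0$ up to $C\eta$. In the second case, both factors change sign up to $C\eta$. Hence $\E|F(x_0)-F(x_0')|\le C\eta$, with $C$ independent of $\eta$ and $k_0$.

By mixing, $\sigma(F^2)\to\sigma(g^2)^2$. Now \eqref{replica} and \eqref{odd} give
\[
\liminf_n\CC_n(f,g)\ge\sigma(g^2)^2-C\eta.
\]
Fix $\eta$ so that the right side is positive, and put $\beta^*=\beta(\eta)$. By \eqref{cov}, the error in (3) equals $\epsilon\,\CC_n(f,g)$. This proves (3).

Next, define
\[
\beta_c=\sup\{\beta>0:\text{the filter is stable for }\rho_k=\beta L_q(k)\}.
\]
Proposition~\ref{low} and part (3) show that $0<\beta_*\le\beta_c\le\beta^*<\infty$. Lemma~\ref{mono} gives (1) and the instability in (2). Instability means that $\CC_n(f,g)\not\to0$ for some smooth $f,g$. By \eqref{cov}, this gives the last assertion of (2).
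\end{proof}

\subsection{A lower bound on the rate}

\begin{proof}[Proof of Theorem~\ref{rate}]
Stability on $\bar X$ follows from Lemma~\ref{even}. For a positive even integer $K$, define
\[
f^\pm(u,z)=\chi(u)\exp\Big(\pm2\pi iK\big(z\mp\omega(u^+,u^-)\big)_1\Big),
\]
where the subscript denotes the first coordinate. These are smooth even functions, with $\|f^\pm\|_{C^1}\le CK$ and
\[
f^\pm(y(0,\theta))=e^{\pm2\pi iK(\theta)_1}f^\pm(y).
\]
The expression $z\mp\omega(u^+,u^-)$ is unchanged under right multiplication by $V^\mp\times\{0\}$. So the derivatives of $f^\pm$ along $V^\mp$ are bounded uniformly in $K$. We also have
\[
(w,\theta)=(w^\mp,0)(w^\pm,0)\big(0,\theta-\omega(w^\mp,w^\pm)\big).
\]
For $|w|\le1$, these facts give
\begin{equation}\label{phase}
\big|f^\pm(y(w,\theta))-e^{\pm2\pi iK(\theta)_1}f^\pm(y)\big|\le C\big(|w^\mp|+K|w^\pm|\big).
\end{equation}

Take $\eta$ and $k_0$ as in Proposition~\ref{track}, and put $F(x)=f^+(T^{k_0}x)f^-(T^nx)$. If $(x_0,x_0')$ is $\eta$-close on $[k_0,n]$, then \eqref{near} gives
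\[
\theta_{k_0}=\theta_n,\qquad |w_{k_0}^+|\le\lambda^{k_0-n},\qquad |w_n^-|\le\lambda^{k_0-n}.
\]
The two phases in \eqref{phase} therefore cancel, and
\[
\E|F(x_0)-F(x_0')|\le C\eta+CK\lambda^{k_0-n}.
\]
The quantity $\sigma(|F|^2)$ does not depend on $K$, and by mixing it tends to $a:=(\int\chi^2)^2>0$.

Right multiplication by the central element $(0,(\frac1{2K},0,\dots,0))$ changes the sign of $f^+\circ T^{k_0}$. It moves $H$ by at most $C\sqrt{R_n}/K$. Making this change of variables in \eqref{dual}, we get
\[
\E\big|\E[f^+(x_{k_0})\mid\F_n]\big|\le C\sqrt{R_n}/K.
\]
Extend $\CC_n$ to complex functions by using the bilinear covariance. By \eqref{replica},
\[
\CC_n(f^+\circ T^{k_0},f^-)\ge a-o(1)-C\eta-CK\lambda^{k_0-n}-C\sqrt{R_n}/K,
\]
where $C$ does not depend on $\eta$, $k_0$ or $K$.

Fix $\eta$ with $C\eta\le a/8$, and put $\beta^{**}=\beta(\eta)$. Let $K$ be the least even integer with $K\ge8C\sqrt{R_n}/a$. Then $K\lambda^{-n}\to0$ by hypothesis, so the right side is at least $a/2$ for large $n$.

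One of the four pairs of real and imaginary parts then has $\CC_n\ge a/8$. Both functions of this pair have mean zero, and their $C^1$ norms are at most a constant, depending on $k_0$, times $K$. After normalizing them we have $\CC_n\ge c/K^2\ge c'/R_n$. Together with \eqref{cov}, this proves the lower bound.

Finally, consider the bilinear maps
\[
(f,g)\longmapsto a_nR_n\operatorname{Cov}(f(x_0),g(x_n)\mid\F_n)
\]
from $C^1(\bar X)\times C^1(\bar X)$ to $L^1(\PP)$. Their norms tend to infinity. The uniform boundedness principle, applied in each variable, gives a pair $(f,g)$ at which they are unbounded. Centring $f$ and rescaling both functions proves the last assertion.
\end{proof}

\section{Examples and Discussions}\label{S4}

\subsection{Examples with growing gain}
For $q=1$, the space $X$ is a three-dimensional Heisenberg nilmanifold and $T$ lifts the cat map. The filter is stable for every constant gain and for $\rho_k=\sqrt{\log(k+2)}$. It is unstable for $\rho_k=(k+1)^a$, for every $a>0$. Thus the polynomial gains that appear in the examples of \cite{RA} destroy stability once observability is only local.

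For $q=2$, the space has dimension six. Every constant gain still gives stability, but $\rho_k=\sqrt{\log(k+2)}$ now gives instability.

\subsection{Examples with constant gain}
For $q=3$, the space has dimension eleven. With $\rho_k\equiv\rho$, the filter is stable for $\rho<\beta_c$ and unstable for $\rho>\beta_c$. For $q\le2$, Theorem~\ref{main} gives stability for all $\rho$. Three neutral directions are therefore necessary and sufficient, within this family, for a transition at constant gain.

On $\bar X$, with $q\ge3$ and a large constant gain, Theorem~\ref{rate} gives the lower bound $c/n$. In this fully observed, exponentially mixing model, the worst mean error over $C^1$ data is not even summable.

\subsection{Qualitative understanding of the three scales}
The following explanation is heuristic and is not used in the proofs. Accurate observations determine the orbit in $\bar X$. The orbit then carries the initial choice between $x_0$ and $\iota x_0$ forward to time $n$.

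To lose this choice near time $j$, the smoother must switch to a competing orbit. A switch has weight about $e^{-c\rho_j}$. It must also match the neutral coordinates, which are known to precision about $j^{-1/2}$, and this happens with probability about $j^{-q/2}$. The choice should thus be remembered when
\[
\sum_j j^{-q/2}e^{-c\rho_j}
\]
is small. This leads to the three scales $L_q$.

\section{Conclusions}\label{S5}

For the nilmanifold automorphisms constructed here, a two-to-one observation function produces a sharp threshold for filter stability. The critical gain has order $\log n$, $\log\log n$ or $1$, according to the number of neutral directions. Under global observability the filter is stable, but at high gain of at most polynomial growth its rate in mean is limited by the total gain $R_n$, despite exponential mixing.

We have not computed $\beta_c$ or decided what happens at $\beta_c$. We do not know whether $\beta^*$ in Theorem~\ref{main} can be taken equal to $\beta_c$, or whether the lower bound in Theorem~\ref{rate} is attained. It would also be of interest to know whether these phenomena occur for flows, such as the Lorenz models considered in \cite{RA}.

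\end{document}
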